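# All Partitions Matter in Shallow Univariate ReLU Networks: Loss Surface, Gradient Flow Dynamics & Implicit Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The $H$ breakpoints of a shallow univariate ReLU network can partition $N$ datapoints in $\binom{N+H}{H}$ ways. Sahs et al. [1] describe the loss surface and the training dynamics through these partitions, and ask how many critical points they give rise to. We show that, in the worst case, this description cannot be made much smaller. There is a dataset on which every partition, at every width, carries a local minimum. From standard random initializations, at any weight scale, there is a dataset on which a single gradient flow trajectory takes $H$ breakpoints through $(\Omega(N/H))^H$ partitions, which is optimal up to the constant in the base. Finally, moving breakpoints can carry out arbitrary polynomial-space computation. Predicting the learned function at one test point is PSPACE-hard, even with equally spaced scalar inputs, an identically zero initial function, and guaranteed convergence to zero loss.

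## 1 Introduction

A shallow ReLU network with scalar input is a linear spline with free knots. Sahs et al. [1] use this to give a concrete account of training. Critical points are piecewise least squares fits. Datapoints attract breakpoints, repel them, or let them pass. A *lonely* partition, with at most one datapoint per piece, permits zero loss. When the breakpoints are frozen and the initial function is flat, gradient flow selects an explicit minimum-norm interpolant.

How far can this account be taken? One might hope that few partitions carry critical points, that a trajectory meets few partitions, and that a flat, lonely initialization leads to a describable interpolant even when breakpoints move. We construct examples against all three hopes.

**Main Contributions**

- *Loss Surface: Every Partition Can Be a Local Minimum.* The largest possible number of partitions that carry a critical point is exactly $\binom{N+H}{H}$. This settles the worst case of the counting question in [1, Section 2.3].
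- *Dynamics: Exponentially Many Partitions on One Trajectory.* With $N=2(n+1)H+2$ datapoints, $H$ breakpoints can be made to visit $n^H$ partitions, out of at most $(20n)^H$. The initialization is given, and only the data are designed.
- *Implicit Regularization: Intractable in Dimension One.* A row of attracting and repelling datapoints can evaluate a quantified Boolean formula, and the answer appears in the final interpolant.

## 2 Theoretical Results

### 2.1 Breakpoints, Partitions & Gradient Flow

We consider
$$\hat f(x;\theta)=b_0+\sum_i v_i(w_ix+b_i)_+,\qquad r_n=y_n-\hat f(x_n;\theta),\qquad \ell(\theta)=\tfrac12\|r\|^2 .$$
As in [1], neuron $i$ has breakpoint $\beta_i=-b_i/w_i$, delta-slope $\mu_i=v_iw_i$ and orientation $s_i=\operatorname{sgn}w_i$. It faces right if $s_i=1$.

The inputs $x_1<\dots<x_N$ cut the line into $N+1$ *gaps*. The *partition* of $\theta$ records the number of breakpoints in each gap, where a breakpoint on a datapoint counts for the gap to its left.

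A *gradient flow* is a locally absolutely continuous curve that satisfies, for almost every $t$,
$$\dot b_0=\sum_n r_n,\quad \dot b_i=v_i\sum_n a_{in}r_n,\quad \dot w_i=v_i\sum_n a_{in}r_nx_n,\quad \dot v_i=\sum_n r_n(w_ix_n+b_i)_+ .$$
The activation $a_{in}(t)\in[0,1]$ is measurable. It equals $1$ if $w_ix_n+b_i>0$ and $0$ if $w_ix_n+b_i<0$. This includes the Clarke subgradient flow. Solutions exist [2], and our results hold for all of them.

An absolutely continuous function has zero derivative almost everywhere on its zero set. The chain rule therefore holds for any choice of activations, and
$$\dot\ell=-\|\dot\theta\|^2\quad\text{a.e.}\tag{1}$$

### 2.2 Loss Surface: Counting Critical Partitions

For a partition to carry a piecewise least squares spline, the lines fitted to adjacent pieces must meet in the gap between them [1, 3]. Simulations in [1] suggest that at least polynomially many partitions pass this test. In fact all of them can.

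**Theorem 1.** *For every $N$ there are inputs $x_1<\dots<x_N$ and a nonempty open set $\mathcal Y$ of label vectors such that, for every width $H$:*

*(a) For every $y\in\mathcal Y$, each of the $\binom{N+H}{H}$ partitions is induced by a local minimum of $\ell$ with no breakpoint on a datapoint.*

*(b) If $N\ge3H+3$, then for almost every $y\in\mathcal Y$ these minima have at least $\binom{N-2H-3}{H}$ different loss values.*

**Implications.** For fixed $H$ there are $(1-O(1/N))\binom{N+H}{H}$ different suboptimal loss values. For $H=\lfloor N/5\rfloor$ there are $2^{\Omega(N)}$.

*Related Work.* Auer et al. [4] obtain exponentially many minima for a logistic neuron as the input dimension grows. Small univariate ReLU examples appear in [5]. The exponential count in [6] concerns components in parameter space, many of which realize the same predictor. Karhadkar et al. [7] show that most activation regions have no bad minima once $H\gtrsim N\log N$, a regime in which most of the minima in (a) are global.

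### 2.3 Gradient Flow Dynamics: Counting Visited Partitions

**Theorem 2.** *Let $\theta_0$ contain neurons $0,1,\dots,H$ with nonzero delta-slopes and breakpoints $c_0<c_1<\dots<c_H$. Suppose that neuron $0$ faces right and that any other neurons have breakpoints left of $c_0$.*

*For every $n\ge1$ there is a dataset of $N=2(n+1)H+2$ points in $(c_0,\infty)$, with labels arbitrarily close to $\hat f(\cdot;\theta_0)$, on which every gradient flow from $\theta_0$ visits at least $n^H$ partitions. So does gradient descent with any sufficiently small step size.*

Neuron $0$ is active on all the data, as is also assumed in [1, Theorem 4]. The $H$ breakpoints to its right have only
$$\binom{N+H}{H}\le\Big(\frac{e(N+H)}{H}\Big)^H\le(20n)^H$$
partitions available. For fixed $H$, one trajectory thus visits a constant fraction of them.

**Corollary 1.** *Initialize a network of width $H'$ with independent weights and hidden biases that have symmetric densities. For every positive integer $g<H'$, with probability at least $1-2^{-g}$, Theorem 2 applies with $H\ge H'-g$.*

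Indeed, the orientations are fair coins independent of the breakpoints, and we can take the leftmost right-facing neuron as neuron $0$.

**Implications.** The corollary covers the Gaussian and uniform initializations of [1] at every scale $\alpha$. None of them guarantees that training consists of polynomially many phases of constant partition.

The mechanism is an odometer. While an attracting datapoint holds breakpoint $k$, its residual passes gradually from one piece to the other. This tilts the next line enough to carry breakpoint $k+1$ across a whole block of data.

*Related Work.* Attractors and repulsors were identified in [1, 8]. Detailed analyses of changing activation patterns, such as [9], treat special data with a few phases. We know of no earlier superpolynomial lower bound for univariate networks. Nesting one scale inside another is the idea behind the Klee–Minty cube [10] and the long regularization paths of [11, 12], all of which use growing dimension.

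### 2.4 Implicit Regularization: Hardness with Scalar Inputs

**Theorem 3.** *From a quantified Boolean formula with truth value $\mathsf b\in\{0,1\}$, one can compute in polynomial time equally spaced inputs $x_1,\dots,x_N\in[0,1]$, labels in $[-1,1]$, and an initialization $\theta_0$ of width at most $3N$, all rational, with $\hat f(\cdot;\theta_0)\equiv0$. Every gradient flow from $\theta_0$ has these properties:*

*(a) The partition is lonely at all times.*

*(b) $\ell(\theta(t))\le2e^{-t}$, and $\theta(t)$ converges to some $\theta_\infty$.*

*(c) At $x_*=(x_{N-1}+x_N)/2$ we have $|\hat f(x_*;\theta_\infty)-\mathsf b|\le0.01$.*

*Predicting the learned interpolant at one point to within $1/3$ is therefore PSPACE-hard.*

The inputs and $\theta_0$ depend only on two size parameters. The formula itself enters only through the labels.

**Implications.** With frozen breakpoints, the limit is found by linear algebra [1, Theorem 6]. Suppose that in general it were described by an integer-valued, polynomial-time objective $R(\theta;\theta_0,\text{data})$, in the sense that each minimizer of $R$ among parameters of a prescribed polynomial bit length predicts $\hat f(x_*;\theta_\infty)$ to within $1/3$. Binary search with an NP oracle finds such a minimizer, so we would have $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$.

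**Comparison with [13, 14].** Vardi and Shamir [13] unconditionally rule out nontrivial regularizers that depend on the parameters alone. Our obstruction is conditional, but it allows dependence on the data and the initialization.

Chatziafratis et al. [14] prove PSPACE-hardness for online gradient descent, including on ReLU networks. They use growing input dimension and a designed order of examples. Here there is one input coordinate and the loss never changes, so the flow must generate its own clock. We set the speed of each neuron through the rescaling freedom studied in [1, 8].

**Conclusions.** Sharper general versions of the spline theory will need assumptions on the data. Our examples use exponentially separated scales and make no claim about typical datasets. Theorem 3, unlike Theorem 2, also uses a designed initialization, which is flat because its neurons cancel in pairs. Whether univariate hardness persists under random initialization remains open.

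## 3 Proofs of Theoretical Results

Auxiliary notation is local to the proof of each theorem. We write $\pm e$ for an error of absolute value at most $e$. Differential inequalities hold almost everywhere.

### 3.1 Counting Critical Partitions

*Proof of Theorem 1.* Take $x_n=q^n$ and $y_n=n$, with $q$ large. Fix a partition, and let every neuron face left. Let $V\subset\mathbb R^N$ consist of the vectors that are affine in $x$ on each piece and constant to the right of the last breakpoint. Every such network with this partition has its predictions in $V$. It suffices to realize the orthogonal projection of $y$ onto $V$ with all breakpoints in open gaps.

Choose a line for each nonempty piece $\{a,\dots,b\}$.

- If the piece lies right of the last breakpoint, take the constant equal to its mean label.
- Otherwise, if $a=b$, take $b-\frac12+\frac{x}{2x_b}$.
- Otherwise take the least squares line. In the variable $x/x_b$, the inputs tend to $(0,\dots,0,1)$ as $q\to\infty$. The intercept therefore tends to $\bar y=(a+b-1)/2$, and the slope to $b-\bar y>0$.

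These lines give the projection. Consider consecutive pieces separated by the gap $(x_b,x_{b+1})$. At $x_b$, the left line tends to $b$ and the right line to a value of at least $b+\frac12$. At $x_{b+1}$, the left line tends to $+\infty$ and the right line stays bounded. For large $q$ they cross inside the gap. There are finitely many possible pairs of pieces, so one $q$ works for all of them, and for all labels in a neighbourhood $\mathcal Y$.

Join the lines. If the partition has a breakpoint right of $x_N$, continue by a constant from there. The resulting spline is constant on the far right, so it is a constant plus one left-facing ReLU per kink. Put the remaining neurons in their prescribed gaps with $v_i=0$. This proves (a).

There are $\binom{N-2H-3}{H}$ partitions whose $H+1$ pieces all have at least three points. Their spaces $V$ differ, since the second divided difference at three consecutive inputs vanishes on $V$ exactly when they share a piece. The quadratic forms $\operatorname{dist}(y,V)^2$ are thus distinct, and take distinct values at almost every $y$. □

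### 3.2 Counting Visited Partitions

*Proof of Theorem 2.* Let $f_0=\hat f(\cdot;\theta_0)$. Let $\Delta_k\neq0$ be its change of slope at $c_k$, and put
$$\sigma_k=\operatorname{sgn}\Delta_k,\quad c_{H+1}=c_H+1,\quad B=2000n^3,\quad \omega_k=B^{-2k},\quad \tau_k=\omega_k/B .$$

**The data.** Each label has the form $f_0(x)+\varepsilon^2e$, where $\varepsilon>0$ is chosen last.

- Two *drivers* lie at $c_1-\varepsilon$ and $c_1-2\varepsilon$, with $e=Y$ and $e=-Y$. The constant $Y$ is chosen in Step 4.
- Two *anchors* trisect each $[c_k,c_{k+1}]$, $1\le k\le H$, with $e=0$.
- *Block* $k$, for $1\le k\le H$, has inputs $c_k+\varepsilon^2j\omega_k/|\Delta_k|$ for $1\le j\le2n$. Here $e_{kj}=2(-1)^j\sigma_k\tau_k$ for $j<2n$, and $e_{k,2n}=\sigma_k\tau_k$.

**Coordinates.** Near $\theta_0$, the network on the data range consists of lines $\lambda_0,\dots,\lambda_H$. The map from $\theta$ to these lines is a submersion: $(w_k,b_k)$ controls $\lambda_k-\lambda_{k-1}$, and $(w_0,b_0)$ adds a common line to all of them. Put
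$$g_k=\frac{\lambda_k-\lambda_k|_{\theta_0}}{\varepsilon^2},\qquad z=\varepsilon g_0',\qquad u_k=g_{k-1}(c_k),\qquad o_k=g_k(c_k),$$
and let $X=(z,u_1,o_1,\dots,o_H,u_{H+1})$. For bounded $X$,
$$|\Delta_k|(\beta_k-c_k)/\varepsilon^2=d_k+O(\varepsilon),\qquad d_k\triangleq\sigma_k(u_k-o_k).$$
Up to $O(\varepsilon)$, the block residuals divided by $\varepsilon^2$ are
$$\rho_{kj}=e_{kj}-o_k-\sigma_k(d_k-j\omega_k)_+ .$$

The activation assigns a share $\pi_{kj}\in[0,1]$ of each block point to the piece right of $\beta_k$. Put $R_k=\sum_j\pi_{kj}\rho_{kj}$, $L_k=\sum_j(1-\pi_{kj})\rho_{kj}$ and $L_{H+1}=0$. Let $F$ be the negative gradient of $\ell/\varepsilon^4$ in $X$, computed with these shares. Up to $O(\varepsilon)$,
$$F_z=Y+3u_1-5z,\qquad F_{u_1}=L_1+3z-2u_1,$$
$$F_{o_k}=R_k-\tfrac19(5o_k+4u_{k+1}),\qquad F_{u_{k+1}}=L_{k+1}-\tfrac19(4o_k+5u_{k+1})\qquad(1\le k\le H).$$

Steps 1–4 concern the limit $\varepsilon=0$. There these formulas are exact, with $\pi_{kj}=1$ for $j\omega_k>d_k$ and $\pi_{kj}=0$ for $j\omega_k<d_k$. Call $(X,\pi)$ *balanced* if every component of $F$ other than $F_z$ vanishes. Let $Q_k(d)=\sum_j(d-j\omega_k)_+$.

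**Step 1: bounds.** We claim that a balanced state satisfies
$$|o_k|\le10\tau_k,\qquad L_k=-\sigma_kQ_k(\sigma_ku_k)\pm44n\tau_k,\tag{2}$$
and that $|o_k|<2\tau_k$ if $\sum_j\pi_{kj}\ge1$.

The second bound follows from the first, since $L_k=\sum_j(1-\pi_{kj})(e_{kj}-o_k)-\sigma_kQ_k(d_k)$ and $Q_k$ is $2n$-Lipschitz.

For the first, use downward induction on $k$. The tail sums of $(e_{kj})_j$ lie in $\{0,\tau_k,-\tau_k\}$, so $|\sum_j\pi_{kj}e_{kj}|\le\tau_k$. Since $dQ_{k+1}(d)\ge0$, the induction hypothesis gives $u_{k+1}L_{k+1}\le\tau_k|u_{k+1}|/2$. Expanding $o_kF_{o_k}+u_{k+1}F_{u_{k+1}}=0$ yields
$$\Big(\tfrac19+\sum_j\pi_{kj}\Big)o_k^2\le\tau_k|o_k|+\tfrac12\tau_k|u_{k+1}|-\tfrac19u_{k+1}^2\le\tau_k|o_k|+\tfrac9{16}\tau_k^2 .$$
Both bounds on $o_k$ follow. They use only the equations of pieces $k,\dots,H$.

**Step 2: a pinned state for every address.** An *address* is a tuple $(j_1,\dots,j_H)$ of odd integers in $[1,2n]$. There are $n^H$ addresses. For each, we build a balanced state with $d_k=j_k\omega_k$, working from right to left.

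Take $\pi_{Hj_H}=\frac12$ and solve the positive definite linear system for $(o_H,u_{H+1})$. Once $o_k$ and the shares of block $k$ are known, set $u_k=o_k+\sigma_kj_k\omega_k$. Then $|u_k|\le2n\omega_k$ and $|L_k|\le5n^2\omega_k$.

For $k\ge2$, the equation $F_{u_k}=0$ determines $o_{k-1}$, with $|o_{k-1}|\le14n^2\omega_k$. Writing $\pi=\pi_{k-1,j_{k-1}}$, the equation $F_{o_{k-1}}=0$ reads
$$\sigma_{k-1}\tau_{k-1}(1-2\pi)=\tfrac19(5o_{k-1}+4u_k)+(2n-j_{k-1}+\pi)\,o_{k-1}.$$
The right side has absolute value at most $42n^3\omega_k<\tau_{k-1}$, so there is a solution $\pi\in(0,1)$. Finally, $F_{u_1}=0$ determines a value $z=z^*$, which does not depend on $Y$.

**Step 3: $z^*$ determines the address.** We show by induction on $k$ that every balanced state with $z=z^*$ has $|d_k-j_k\omega_k|\le\omega_k/2$. Let $\delta$ denote its difference from the state of Step 2. Subtract the balance equations of pieces $0,\dots,k-1$, multiply by the differences of the corresponding variables, and add. This gives
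$$\tfrac19(\delta u_k)^2\le\sum_{i<k}(\delta u_i\,\delta L_i+\delta o_i\,\delta R_i)+\delta u_k\,\delta L_k .$$

Fix $i<k$. A block point $j\ne j_i$ lies on the same side of the breakpoint in both states, so it contributes $-(\delta u_i)^2$ or $-(\delta o_i)^2$.

Point $2n$ lies on the right in both states, so $|o_i|<2\tau_i$. The convex function
$$C(u_i,o_i)=2\tau_i+\max\{\sigma_io_i,\ \sigma_iu_i-j_i\omega_i\}=-\sigma_i\rho_{ij_i}$$
is therefore positive in both states. The contribution of point $j_i$ to $(L_i,R_i)$ is minus a subgradient of the convex function $\frac12C_+^2$. By monotonicity of subgradients, its contribution to the sum is also nonpositive.

By (2) and the monotonicity of $Q_k$, the last term is at most $88n\tau_k|\delta u_k|$. Hence $|\delta u_k|\le792n\tau_k$, and $|\delta d_k|\le812n\tau_k\le\omega_k/2$.

**Step 4: choosing $Y$.** Every balanced state has
$$3\sigma_1z=2\sigma_1u_1+Q_1(\sigma_1u_1)\pm44n\tau_1 .$$
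In particular $\sigma_1z^*>0$ for every address. If $F_z=0$ as well, then
$$3\sigma_1Y=\sigma_1u_1+5Q_1(\sigma_1u_1)\pm220n\tau_1 .$$
Choose $\sigma_1Y$ so large that $F=0$ forces $\sigma_1z>2+\max\sigma_1z^*$.

**Step 5: the flow.** Constants now depend on everything except $\varepsilon$ and the trajectory. Let $E=\operatorname{diag}(\varepsilon,1,\dots,1)$. Let $J(\theta)$ be the Jacobian of the slope of $\lambda_0$ and the endpoint values $\lambda_{k-1}(c_k),\lambda_k(c_k)$. Then
$$\dot\theta=\varepsilon^2J^\top EF,\qquad \dot X=EJJ^\top EF .$$
Since $J$ has full row rank near $\theta_0$, identity (1) gives
$$\|\dot\theta\|\le C\varepsilon^2\|EF\|,\qquad|\dot z|\le C\varepsilon\|EF\|,\qquad\int\|EF\|^2\,dt\le C.\tag{3}$$

These estimates persist until $T=\varepsilon^{-3}$. Indeed, Cauchy–Schwarz bounds the path length of $\theta$ by $C\sqrt\varepsilon$. While $X$ is bounded, the drivers and anchors stay in their pieces, and their residuals bound $X$ by a constant that depends only on the initial value of $\ell/\varepsilon^4$.

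By (3), $\|F\|\le C\sqrt\varepsilon$ at some time before $T$. The constraints on the shares are preserved under limits. So Step 4 and compactness give $\sigma_1z>1+\max\sigma_1z^*$ at that time, for small $\varepsilon$. Since $z(0)=0$, the variable $z$ passes every $z^*$.

Fix an address, and let $F^\circ$ be $F$ without its $z$-component. By Step 3 and compactness there is $\zeta\in(0,1)$ such that, for small $\varepsilon$, the inequalities $|z-z^*|\le\zeta$ and $\|F^\circ\|\le\zeta$ imply
$$\big|\,|\Delta_k|(\beta_k-c_k)/\varepsilon^2-j_k\omega_k\big|<\omega_k\quad\text{for all }k.\tag{4}$$
If (4) never held, then $\|EF\|>\zeta$ whenever $|z-z^*|\le\zeta$. Integrating $|\dot z|$ over those times would give
$$\zeta\le C\varepsilon\zeta^{-1}\int\|EF\|^2dt\le C^2\varepsilon/\zeta ,$$
which is false for small $\varepsilon$.

So (4) holds at some time for each address. It places $\beta_k$ on point $j_k$ of its block or in one of the two adjacent gaps. Different addresses therefore give different partitions.

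Finally, as the step size tends to zero, Euler polygons converge uniformly on $[0,T]$, along subsequences, to gradient flows [2]. Condition (4) is open, which gives the claim for gradient descent. □

### 3.3 Cascades of One-Bit Memories

The rest of the paper proves Theorem 3. We use a variant of the flip-flop cascades of Krohn and Rhodes [15].

*Stage* $k$ has an alphabet $\Sigma_k$, whose letters are marked *set*, *reset* or *hold*, and a map $\varphi_k:\Sigma_k\times\{0,1\}\to\Sigma_{k+1}$. It stores a bit $\sigma$, initially $0$. Reading a letter $\mathsf a$ updates the bit to $\sigma'=1$, $0$ or $\sigma$, according to the mark. The stage writes $\varphi_k(\mathsf a,\sigma)$ if $\sigma'=\sigma$, and otherwise writes the two letters $\varphi_k(\mathsf a,\sigma)\,\varphi_k(\mathsf a,\sigma')$.

A *cascade* feeds one letter to stage $1$ and passes each output word to the next stage. Its last alphabet is $\Sigma_{K+1}=\{0,1\}$, and its *value* is the last letter written by stage $K$.

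**Lemma 1.** *A quantified Boolean formula can be converted in polynomial time into a cascade whose value is its truth value.*

*Proof.* We may assume that the formula is $Q_1X_1\cdots Q_mX_m\,\Psi$, with $\Psi$ in conjunctive normal form. Deciding such formulas is PSPACE-complete [16]. We use two kinds of stage.

*Doubling stages.* Suppose the input letters carry tags that alternate set, reset, set, and so on. Then every letter flips the bit. The stage can replace each letter by any two prescribed letters, tagged set and reset. Three such stages replace each letter by any prescribed word of length eight, if intermediate letters remember the original letter and their position.

*Ordinary stages.* Suppose $\varphi(\mathsf a,\sigma)=\chi(\mathsf a,\sigma')$ depends only on the letter and the updated bit. Then the stage writes $\chi(\mathsf a,\sigma')$ once or twice. Repeating an input letter only repeats its output, so repetitions can be ignored in a sequence of such stages.

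Define the words $E_{m+1}=\mathrm{close}_{m+1}$ and
$$E_i=\mathrm{open}_i\ [X_i{:=}0]\ E_{i+1}\ [X_i{:=}1]\ E_{i+1}\ \mathrm{close}_i .$$
With $3m$ doubling stages we generate $E_1$, padded with blanks. All later stages are ordinary and ignore the tags. They hold on, and copy, any letter not mentioned below.

Give each $\mathrm{close}$ letter a clause flag, initially $0$, and a value flag, initially $1$. For each literal of each clause, in order, add a stage that stores its variable, using the assignment letters as set and reset. On $\mathrm{close}_{m+1}$ it ORs the literal into the clause flag. If the literal ends a clause, it then ANDs the clause flag into the value flag and clears the clause flag. Each $\mathrm{close}_{m+1}$ now carries the value of $\Psi$ at the current assignment.

Next add one stage for each $i=m,\dots,1$.

- If $Q_i=\exists$, it is reset by $\mathrm{open}_i$ and set by a true $\mathrm{close}_{i+1}$.
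- If $Q_i=\forall$, it is set by $\mathrm{open}_i$ and reset by a false $\mathrm{close}_{i+1}$.

The stage writes its bit into the value flag of $\mathrm{close}_i$. The last stage instead outputs its bit on every letter. There are linearly many stages, and all alphabets have size $O(m)$. □

### 3.4 Neurons That Only Translate

The inputs will be $x_n=n\delta$. From now on positions are measured in units of $\delta$, so that the data lie at $\xi=1,\dots,N$. Time is measured in units of $\delta^2$.

A *slider* has an orientation $s$, a home $c$, a steepness $m>0$ and a rate $\kappa>0$. It consists of a moving neuron and a cancelling neuron, whose initial parameters $(w,b,v)$ are
$$\big(sm/\sqrt\kappa,\ -smc\,\delta/\sqrt\kappa,\ \sqrt\kappa/\delta\big)\qquad\text{and}\qquad\big(sm/\delta,\ -smc,\ -1\big).$$
They compute $m(s(\xi-c))_+$ and its negative. With $b_0=0$, a network of sliders starts at the zero function.

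For the moving neuron of slider $i$, let $\beta_i$ be its breakpoint, $S_i=\sum_na_{in}r_n$ its *force*, and $h_i=-s_im_i(\beta_i-c_i)$ its *height*. Put
$$\bar f(\xi)=\sum_im_i\big[(s_i(\xi-\beta_i))_+-(s_i(\xi-c_i))_+\big].$$

**Lemma 2.** *There is an absolute constant $C$ with the following property. Let $M\ge2$ bound $N$, the number of sliders, and all of $|c_i|,m_i,m_i^{-1},\kappa_i,\kappa_i^{-1}$. Let $0<\gamma<1$ and $\delta\le\gamma M^{-C}$. As long as $\int_0^t\|r\|\le M$,*
$$|\hat f-\bar f|\le\gamma\ \text{ on }[0,N],\qquad\dot h_i=\kappa_iS_i\pm\gamma\|r\|,\qquad\frac{d}{dt}\|r\|^2\le-\sum_i\kappa_iS_i^2 .\tag{5}$$

*Proof.* Write a moving neuron as $\vartheta\,(U\xi+P)_+$, where $\vartheta=v/v(0)$, $U=v(0)w\delta$ and $P=v(0)b$. Then
$$\dot P=\kappa\vartheta S,\qquad\dot U=\delta^2\kappa\vartheta\sum_na_nr_nn,\qquad\dot\vartheta=\delta^4\kappa^{-1}\sum_nr_n(Un+P)_+ .$$
The derivatives of $b_0$, and of $(w\delta,b,v)$ for a cancelling neuron, also contain a factor $\delta^2$.

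Suppose that all these quantities other than $P$ are within $1/(4M)$ of their initial values. Then $|P|\le M^{O(1)}$, so their speeds are at most $\delta^2M^{O(1)}\|r\|$. They move by at most $\delta^2M^{O(1)}$ in total, and the supposition never fails.

Since $\beta=-P/U$ and $U(0)=sm$, the first two estimates follow. For the third, keep only the biases of the moving neurons in (1) and use $2\vartheta^2\ge1$. □

### 3.5 The Network and Its Labels

Take a cascade with $K$ stages, alphabets of size at most $D\ge2$, and value $\mathsf b$. Let $W=20D$, and let $L$ be the least power of $4$ with $L\ge10^4W^2$. Put
$$N=(2K+1)L+1,\qquad\eta=L^{-10K},\qquad\nu=\eta^{2K+6},$$
$$A_k=\nu^6\eta^{2k-2},\qquad\rho_k=L^k,\qquad\Lambda_k=\eta^{-4(K+1-k)}.$$
Note that $\eta\le N^{-4}$. We use the following sliders. All face left except the closer.

| Slider | Home | Steepness | Rate |
|---|---|---|---|
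| latch $k$, $1\le k\le K$ | $(2k-1)L$ | $A_k/L$ | $\rho_k/L$ |
| reader $k$, $1\le k\le K$ | $2kL+\frac12$ | $A_k/L$ | $\Lambda_k/L$ |
| messenger | $N-\frac12$ | $A_{K+1}/L$ | $1/(16L)$ |
| guard $n$, $1\le n\le N-2$ | $n+\frac12$ | $\nu^{-7}$ | $\nu^5$ |
| shield | $N-\frac34$ | $\nu^{-7}$ | $\nu$ |
| closer | $N-\frac14$ | $\nu^{-7}$ | $\nu^3$ |

The first three kinds are *light*, and the others are *heavy*. Let $d_k$, $z_k$ and $p$ be the displacements from home of latch $k$, reader $k$ and the messenger. We also imagine a motionless reader $0$ at $\frac12$, with zero force and $z_0=0$.

Apply Lemma 2 with $M=\nu^{-8}$, $\gamma=\nu^{12}$ and $\delta=\gamma M^{-C}$, taking $C$ to be an integer. All rates are powers of $4$, so the parameters are rational, with polynomially many bits. The width is $2(N+2K+1)\le3N$.

**Codes.** For each $k\le K$, give the letters of $\Sigma_k$ distinct even codes. Reset letters get codes in $[2D,4D]$, hold letters in $[9D,11D]$, and set letters in $[16D,18D]$. The letters $0,1$ of $\Sigma_{K+1}$ are their own codes.

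**Labels.** Set $y_N=1$ and $y_n=Y(n+\frac12)-Y(n-\frac12)$ for $n<N$. The function $Y$ is constant on each gap, and is zero except in these cases.

- On the gap containing $\frac12$, it equals $-2A_1$ times the code of the input letter.
- At displacement $d$ from the home of latch $k$, it equals $A_kg(d)$. On $(-1,0)$, $(0,1)$, $(1,2)$ and $(2,3)$, the function $g$ takes the values $D$, $-14D$, $-7D$ and $-21D$.
- On the gap at displacement $j\in\{0,\dots,W\}$ from the home of reader $k$, it equals $-2A_{k+1}\operatorname{code}(\varphi_k(\mathsf a,\sigma))$ if $j=\operatorname{code}(\mathsf a)-\sigma$. For other $j$, use an arbitrary letter of $\Sigma_{k+1}$ in this formula.

For a left-facing breakpoint $\beta_i\in(0,N)$, telescoping gives
$$\sum_na_{in}y_n=Y(\beta_i)-Y(\tfrac12).\tag{6}$$
At a datapoint, $Y$ and $g$ are understood as the convex combination of their one-sided values given by the activation. The *input signal* of stage $k$ is $u_k=-Y(\beta_{\text{reader }k-1})/A_k$, for $1\le k\le K+1$.

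*Proof of Theorem 3(a) and (b).* While the heavy sliders are within $\frac18$ of home, their forces are $r_N$ and the partial sums $r_1+\dots+r_n$ for $n<N$. The squares of these forces sum to at least $\|r\|^2/4$. By (5), for $t\ge t_0$,
$$\|r(t)\|\le\|r(t_0)\|e^{-\nu^5(t-t_0)/8},\qquad\int_{t_0}^t\|r\|\le8\nu^{-5}\|r(t_0)\|.\tag{7}$$
Since $\|r(0)\|\le2$, the integral stays below $M$ and the heavy heights stay below $\nu^{-6}$. The heavy displacements are then at most $\nu$. So (5) and (7) hold forever, and every bounded gap always contains a breakpoint.

The speeds in the proof of Lemma 2 are integrable, so $\theta$ converges. Since $\delta^2\le\nu^5/4$, (7) gives $\ell\le2e^{-t}$ in the original time units. □

### 3.6 Simulating the Cascade

Call $[0,T]$ *quiet* if throughout it $p\le\frac12$ and the heights of the guards and the shield are at most $\eta^2A_{K+1}$ in absolute value. Define
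$$\tilde z_k=z_k-\eta^2z_{k-1},\qquad\tilde d_k=d_k-(\rho_k/\Lambda_k)z_k,\qquad\tilde p=p-\eta^2z_K/16 .$$

**Lemma 3.** *On a quiet interval, $\tilde d_k\in[-\eta,2+\eta]$, $z_k\in[-\frac14,W]$ and $p\ge-\frac14$. Each variable is within $\eta$ of its tilde version, and*
$$\dot{\tilde z}_k=\Lambda_k\,[\,u_k-q_k(d_k,z_k)\pm\eta\,],\tag{8}$$
$$\dot{\tilde d}_k=\rho_k\,[\,z_k+g(d_k)\pm0.01\,],\tag{9}$$
$$16\,\dot{\tilde p}=u_{K+1}-p\pm0.01+a\,r_N/A_{K+1}.\tag{10}$$
*Here $a\in[0,1]$ vanishes when $p<\frac12$. The continuous piecewise linear function $q_k$ depends on time only through the activations of reader $k-1$. It equals $d+2z\pm10^{-3}$, and its partial derivatives are within $10^{-3}$ of $1$ and $2$.*

*Proof.* We work up to the first exit from the region $d_k\in[-\frac12,\frac52]$, $z_k\in[-\frac14,W]$, $p\ge-\frac14$, and show at the end that there is no exit.

For a latch or reader put $\psi(n)=(\beta-n)_+-(c-n)_+$. In this region $\psi$ vanishes at every datapoint $n\ge\beta$. So earlier stages contribute nothing to $\bar f$ at datapoints on or right of reader $k-1$. At such points, with $n<N$,
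$$r_n=y_n-\frac{A_k}{L}\big(\psi_{\text{latch }k}(n)+\psi_{\text{reader }k}(n)\big)\pm2N\eta^2A_k .$$
The error accounts for later light sliders, the heavy sliders and $\gamma$. Also $|Y(\beta_{\text{reader }k})|\le2W\eta^2A_k$. Summing between breakpoints and using (6), we get
$$\frac{S_{\text{reader }k}-S_{\text{reader }k-1}}{A_k}=u_k-\underbrace{\frac1L\sum_n(1-a_{\text{reader }k-1,\,n})(\psi_{\text{latch }k}+\psi_{\text{reader }k})(n)}_{\triangleq\,q_k(d_k,z_k)}\pm\frac\eta2,$$
$$\frac{S_{\text{latch }k}-S_{\text{reader }k}}{A_k}=g(d_k)+\frac1L\sum_n(1-a_{\text{latch }k,\,n})\,\psi_{\text{reader }k}(n)\pm\frac\eta2 .$$

Each normalized sum vanishes at zero displacement. With the displayed activations fixed, each partial derivative is the number of datapoints between two sliders, divided by $L$. These ratios are within $3W/L$ of $1$ and $2$ for the first sum, and of $1$ for the second. This gives the properties of $q_k$, and shows that the second sum is $z_k\pm10^{-3}$.

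By (5), $\dot z_k=\Lambda_kS_{\text{reader }k}/A_k\pm2\nu^5$ and $\dot d_k=\rho_kS_{\text{latch }k}/A_k\pm2\nu^5$. Since $\eta^2\Lambda_{k-1}/A_{k-1}=\Lambda_k/A_k$, we obtain (8) and (9). Subtracting the force on reader $K$ from that on the messenger gives (10) in the same way.

By (9), $\tilde d_k$ increases when $d_k<0$ and decreases when $d_k>2$. So it stays in $[-\eta,2+\eta]$. For $k\le K$ we have $u_k\in[4D,36D]$, so $\tilde z_k$ increases when $z_k\le1$ and decreases when $z_k\ge W-1$. Finally $\tilde p$ increases when $p\le-0.1$. The boundary of the region is never reached. □

On a quiet interval $\sum_{n<N}|r_n|\le5WNA_1\le A_1/\eta$. A guard or shield of rate $\kappa$ therefore satisfies
$$|h(t)|\le(\kappa A_1/\eta+2\gamma)t<\eta^2A_{K+1}\qquad\text{if }\kappa t\le20\nu\text{ and }t\le\nu^{-4}.\tag{11}$$
So the guards cannot end quietness by time $\nu^{-4}$, nor the shield by time $20$. By (10), $\dot{\tilde p}\le0.15$ while $p<\frac12$. In particular $[0,1]$ is quiet, with $\tilde p\le0.15$.

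**Lemma 4.** *If $T\ge1$ and $[0,T]$ is quiet, then $u_{K+1}=2\mathsf b$ on $[1,T]$.*

*Proof.* We show by induction on $k\le K+1$ that $[0,T]$ splits into transitions and *plateaus*, with one plateau for each letter $\mathsf a$ of the word entering stage $k$, in order, such that:

1. On the plateau, reader $k-1$ stays in one open gap and $u_k=2\operatorname{code}(\mathsf a)$.
2. Each plateau lasts at least $5/\rho_k$, and the transition before it lasts at most $k\eta$.
3. The last plateau starts by time $\sum_{i<k}4/\rho_i<\frac12$ and ends at $T$.

For $k=1$ there is one plateau. Assume the claim for some $k\le K$, and drop the index $k$. Consider a plateau $[t_0,t_1]$ whose letter $\mathsf a$ has code $c$. Let $\sigma$ be the bit of the stage before it reads $\mathsf a$. We maintain the invariant that $|\tilde d-2\sigma|\le\eta$ at the end of the previous plateau, or at time $0$ for the first plateau. Since $|\dot{\tilde d}|\le2W\rho$, we have $|\tilde d-2\sigma|\le0.01$ at time $t_0+\eta$.

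*The reader tracks the latch.* On the plateau $q$ is fixed. Define $Z$ by $q(d,Z(d))=2c$. Then $Z(d)=c-d/2\pm10^{-3}$, with slopes in $[-0.6,-0.4]$.

Put $e=\tilde z-Z(\tilde d)$. If $e>3\eta$, then $q(d,z)-2c\ge1.9e-3.1\eta\ge2.6\eta$. By (8),
$$\dot e\le-1.6\eta\Lambda+1.2W\rho\le-\eta^{-3}.$$
The case $e<-3\eta$ is symmetric. Since $|e(t_0)|\le W+1$,
$$|z-Z(\tilde d)|\le4\eta\quad\text{on }[t_0+\eta,t_1].$$

In particular $z\in[c-1.1,c+0.1]$ there. The bracket in (9) then has absolute value at least $1$ on each of the four gaps, with these signs:

| Letter | $d<0$ | $0<d<1$ | $1<d<2$ | $d>2$ |
|---|---|---|---|---|
| reset | $+$ | $-$ | $-$ | $-$ |
| hold | $+$ | $-$ | $+$ | $-$ |
| set | $+$ | $+$ | $+$ | $-$ |

In the language of [1], a hold letter leaves a repulsor between two attractors. The other letters leave a single attractor.

*If the bit does not change,* $\tilde d$ stays within $0.01$ of $2\sigma$, and is within $\eta$ of it at $t_1$. The reader stays in the gap at displacement $c-\sigma$. Thus $[t_0+\eta,t_1]$ is an output plateau for $\varphi(\mathsf a,\sigma)$.

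*If the bit changes from $0$ to $1$,* $\tilde d$ increases at a speed between $\rho$ and $2W\rho$ until it reaches $2-\eta$. This takes at most $2/\rho$, and $\tilde d$ then stays within $\eta$ of $2$. Meanwhile $Z(\tilde d)$ falls from $c\pm0.01$ to $c-1\pm0.01$. It is within $5\eta$ of $c-\frac12$ during a single interval, of length at most $25\eta/\rho\le\eta$.

Before that interval, the reader spends at least $1/(3W\rho)$ in the gap at $c$. After it, the reader stays in the gap at $c-1$ until $t_1$, for at least $2/\rho$. Both durations exceed $5/\rho_{k+1}$. These are output plateaus for $\varphi(\mathsf a,0)$ and $\varphi(\mathsf a,1)$. A change from $1$ to $0$ is symmetric.

The invariant is preserved. Transitions lengthen by at most $\eta$, and the start of the last plateau is delayed by at most $4/\rho$. This completes the induction. □

### 3.7 Recording the Answer in the Interpolant

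*Proof of Theorem 3(c).* Let $h$ be the height of the closer. The guards and the shield contribute nothing at $N-\frac12$ or at $N$. The light sliders have total steepness below $\nu^6$. The closer contributes $0$ at $N-\frac12$ and $h$ at $N$. Since the limit fits $y_N=1$,
$$\hat f(x_*;\theta_\infty)=1-h(\infty)\pm\nu^5 .\tag{12}$$
Also, by (5) and (7),
$$|h(\infty)-h(t)|\le9\nu^{-2}\|r(t)\|.\tag{13}$$

**Case $\mathsf b=0$.** By Lemma 4 and (10), $\tilde p\le0.15$ as long as the flow is quiet. The messenger and the shield then share a gap, so they feel the same force. By (5), the height of the shield is $16\nu A_{K+1}p\pm4\gamma t$. For $t\le\nu^{-4}$ this is strictly within the quiet bound. Together with (11), this shows that $[0,\nu^{-4}]$ is quiet.

On this interval $r_N=1-h\pm\gamma$, so $\dot h=\nu^3(1-h)\pm3\gamma$. At time $\nu^{-4}$ we therefore have
$$|1-h|\le e^{-1/\nu}+3\nu^9\le\nu^6,\qquad\|r\|\le A_1/\eta+2\nu^6\le\nu^5 .$$
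By (13), $h(\infty)=1\pm10\nu^3$, and (12) gives the claim.

**Case $\mathsf b=1$.** Suppose that $p\le\frac12$ on $[0,20]$. Then this interval is quiet by (11), and $r_N>0$ on it because $|h|\le60\nu^3$. Lemma 4 and (10) give $\dot{\tilde p}\ge1/16$ on $[1,20]$, which forces $p(20)>\frac12$. So the messenger passes the last datapoint by time $20$.

After this we no longer control the individual light sliders. We follow only
$$G=\sum_{i\text{ light}}m_i(\beta_i-N)_+\ge0 .$$
Wherever the light sliders are, they contribute $G\pm\nu^5$ to $\bar f$ on $[0,N]$.

Let $h_{\rm sh}$ be the height of the shield, and put $E=N^2\nu^3$. For $t\le\nu^{-2}$, (5) bounds each guard height by $3\sqrt N\nu^3$ and gives $|h|\le3\nu$. Hence
$$r_n=-G-h_{\rm sh}\pm E\quad(n<N),\qquad r_N=1-G\pm4\nu .\tag{14}$$
If $h_{\rm sh}>2E$, then $\dot h_{\rm sh}\le-\nu E+2\gamma<0$. So $h_{\rm sh}\le2E$ throughout $[0,\nu^{-2}]$.

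A light slider beyond $N$ feels the force $S=\sum_nr_n$. By (14), $S\ge\frac14$ whenever $G\le1/(2N)$. Thus $\dot G>0$ whenever $0<G\le1/(2N)$. It follows that $G>0$ throughout $[20,\nu^{-2}]$, so some light slider is always beyond $N$. Its rate is at least $\nu$, and (5) gives
$$\frac d{dt}\|r\|^2\le-\nu\,(S^2+S_{\rm sh}^2).$$

Now $r_N=S-S_{\rm sh}$, and (14) gives $\sum_{n<N}r_n^2\le S_{\rm sh}^2+NE^2$. Therefore $\|r\|^2\le3(S^2+S_{\rm sh}^2)+NE^2$, and
$$\|r(\nu^{-2})\|^2\le NE^2+4e^{-\nu(\nu^{-2}-20)/3}\le N^6\nu^6 .$$
By (13), $|h(\infty)|\le3\nu+9N^3\nu\le\eta$, and (12) gives the claim. □
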